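# Adaptive Multi-Feature Budgeted Profit Maximization with Correlated Features: Tight Greedy Bounds and Polynomial Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-feature diffusion model, $q$ features of a product spread independently through a network of $n$ users. Chen, Guo and Wu showed that, under an expected budget and with an oracle for marginal profits, adaptive greedy seeding earns a $1-1/\mathrm e$ fraction of the optimal profit. We ask how far this extends when the features crossing the same edge are correlated. Each feature alone still follows the independent cascade model, so the non-adaptive problem does not change.

Let $\rho$ bound the fraction by which conditioning on the other features can lower the probability that a feature crosses an edge. In the oracle model, a mixture of greedy policies achieves the ratio $1/(\frac{\mathrm e}{\mathrm e-1}+2\rho qn)$. Examples for every even $q$ show that greedy policies do lose a factor of order $\min\{n,\rho qn\}$. For two features with equal weights and equal probabilities, the ratio $1-1/\mathrm e$ holds at correlation 0 and at correlation 1. At every fixed correlation in between, both greedy and non-adaptive seeding can lose a factor $n/\mathrm{polylog}(n)$. Finally, for two features with unequal probabilities and any fixed $\rho>0$, the optimal profit is NP-hard to approximate within $n^{1/3-\epsilon}$ under the expected budget, and within $n^{1-\epsilon}$ under a hard budget. All our lower bounds use non-uniform costs and profits.

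## I. Introduction

Viral marketing relies on a few seed users to start recommendations in a social network. Kempe *et al.* [3] formalized the choice of seeds as the Influence Maximization (IM) problem and studied it under the Independent Cascade (IC) model. In the multi-feature diffusion model (MF-model) of Guo *et al.* [2], each feature of a product has its own cascade. A user decides whether to buy by weighing the features that reach her.

Chen, Guo and Wu [1] introduced the adaptive multi-feature budgeted profit maximization (AMBPM) problem on this model. Users have costs and profits, the seller observes the cascades of each seed before choosing the next, and the budget must hold in expectation over the seller's own random choices. They proved that the objective is adaptive submodular and obtained a $(1-1/\mathrm e)$-approximate greedy policy.

That proof assumes that the features cross an edge independently. However, a friend who is persuasive about a phone's camera is likely to be persuasive about its display too. Such correlation leaves the expected profit of every fixed seed set unchanged, so it may look harmless. It matters to an adaptive seller, because one feature can now reveal which edges another feature is likely to cross.

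We measure the correlation by a parameter $\rho\in[0,1]$ (Definition 1), where $\rho=0$ is the model of [1]. Our contributions are the following.

- In the oracle model, the policy of [1] keeps the ratio $(1-1/\mathrm e)(1-2\rho qn)$. Mixing it with single-feature greedy policies gives the ratio $1/(\frac{\mathrm e}{\mathrm e-1}+2\rho qn)$ for every $\rho$ (Theorem 1).
- For even $q$, these greedy policies can all lose a factor $\Omega(\min\{n,\rho qn\})$ (Theorem 2). Thus $\rho$ of order $1/(qn)$ is the limit of their constant-factor guarantee.
- Take two features with equal weights and equal probabilities, and fix any correlation strictly between 0 and 1. Greedy and non-adaptive seeding can lose a factor $n/\mathrm{polylog}(n)$, even on series-parallel graphs (Theorem 3). A single seed never loses more than a factor $n$.
- For two features whose probabilities may differ and any fixed $\rho>0$, the optimum is NP-hard to approximate within $n^{1/3-\epsilon}$. Under a hard budget the factor is $n^{1-\epsilon}$ (Theorem 4).

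The lower bounds use the freedom, present in [1], to give users different costs and profits.

**Organization.** Section II reviews earlier work and Section III defines the model. Section IV proves the approximation guarantee. Section V gives the two examples, Section VI proves hardness, and Section VII concludes.

## II. Related Works

Golovin and Krause [4] introduced adaptive submodularity. They proved the ratio $1-1/\mathrm e$ for adaptive IM under the IC model with full-adoption feedback, and [1] carried this over to independent features. Chen and Peng [5] studied the adaptivity gap, which is the ratio of the adaptive optimum to the non-adaptive one. For one feature and unit costs, de Azevedo and Hennebelle [6] recently placed the worst gap between $2.618$ and $O(\log n/\log\log n)$. Our examples concern a different model and do not affect those bounds.

Other kinds of dependence are known to produce large gaps. Asadpour and Nazerzadeh [8] gave a linear gap for stochastic submodular maximization with dependent items. Chen *et al.* [7] gave an unbounded gap for the triggering model, where the edges entering a node are dependent. Tang [9] and Fujii and Sakaue [10] proved guarantees in terms of the degree of independence and the adaptive submodularity ratio, respectively. Both parameters are worst cases over observations and involve the whole objective. Chen *et al.* [11] studied non-adaptive IM under adversarial correlation between edges. In our setting distinct edges stay independent, and $\rho$ is read off one edge at a time. We know of no earlier bounds for adaptive seeding with correlated features.

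Several of our tools are borrowed. Section IV uses the greedy analysis of [4] and the reverse reachable sets of Borgs *et al.* [12]. Bounding the optimum on the graph left by an auxiliary policy also appears in [6]. Section VI starts from the problem of satisfying a monotone circuit with few inputs [16]. It then uses an idea from cryptography, namely hashing a string one piece at a time as in Merkle [14] and Damgård [15], together with a birthday bound.

## III. The AMBPM Problem with Correlated Features

### A. Diffusion Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each edge $e$ has a random state $X_e\in\{0,1\}^q$, and distinct edges are independent. The edge is *live* for feature $i$ if $X_e^i=1$, which has probability $p_e^i\in[0,1]$. The variables $(X_e^i)_{e\in E}$ form *layer* $i$, and all layers together form a *realization*.

A seed accepts every feature. A node is *$i$-accepted* if a seed reaches it along edges live for $i$. Node $u$ has a cost $c(u)>0$, a profit $b(u)\ge0$, and weights $w_u^i\ge0$ that sum to 1. It buys if its accepted weight reaches an independent threshold that is uniform in $[0,1]$. As in [1], we average over the thresholds. An $i$-accepted node $u$ then earns $\beta_i(u)=b(u)w_u^i$ for that feature. The expected profit $P(S)$ of a fixed seed set $S$ depends on the edge laws only through the numbers $p_e^i$.

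**Definition 1.** Let $X_e^{-i}$ denote the coordinates of $X_e$ other than $i$. An instance is *$\rho$-correlated* if, for all $e$ and $i$,
$$\Pr[X_e^i=1\mid X_e^{-i}]\ge(1-\rho)p_e^i\quad\text{almost surely.}$$

The 0-correlated instances are those with independent features, and every instance is 1-correlated.

Two features are *$(p,\rho)$-coupled* on an edge if, with probability $\rho$, one coin of bias $p$ decides both, and otherwise two independent coins of bias $p$ decide them. This law satisfies Definition 1, and its correlation coefficient is $\rho$ when $0<p<1$. For $q=2$ we call such an edge a *$(p,\rho)$-edge*. An *$i$-wire* is an edge that is always live for feature $i$ and never for any other.

### B. Problem Definition

The feedback is that of [1]. After each seed, the policy learns $X_e^i$ for every edge $e$ whose tail is $i$-accepted. Its seeds and observations form a *partial realization* $\varphi$. We write $f(\varphi)$ for the profit earned so far and $\Delta(v\mid\varphi)$ for the conditional expected marginal profit of $v$.

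**Definition 2 (AMBPM problem).** A policy with random source $\tau$ and final seed set $S$ is *feasible* if $\mathbb E_\tau[c(S)]\le B$ for every realization. The problem asks for a feasible policy of maximum expected profit, and we denote this profit by $\mathrm{OPT}$. In the *hard-budget* version, $c(S)\le B$ must always hold.

In every realization, a feasible policy selects $v$ with probability at most $\min\{1,B/c(v)\}$. Since profit is subadditive,
$$\mathrm{OPT}\le\sum_{v\in V}\min\{1,B/c(v)\}\,P(\{v\}).\tag{1}$$
Each term is the profit of a feasible non-adaptive solution with at most one seed. The best of these, the *best single seed*, earns at least $\mathrm{OPT}/n$.

We use two standard inequalities. Harris's inequality [13] says that increasing events of independent bits are positively correlated. The Chernoff bound says that a sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $\mathrm e^{-\mu/3}$.

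## IV. Algorithm and Theoretical Analysis

### A. Greedy Policies under the Oracle Model

In the oracle model, conditional expected marginal profits are available exactly, in total and for a single feature.

Let $\pi_0$ be the Adaptive-Greedy policy of [1]. It repeatedly selects a node $v$ that maximizes $\Delta(v\mid\varphi)/c(v)$. If $v$ does not fit in the remaining budget, it takes $v$ with probability $(B-c(S))/c(v)$ and stops. We break ties in a fixed order and also stop when all marginal profits are zero.

For $1\le i\le q$, let $\pi_i$ be the same policy run on layer $i$ alone. It counts only the profits $\beta_i$ and ignores all feedback from other layers.

> **Algorithm 1: Mixed-Greedy**
>
> 1. Set $K=\frac{\mathrm e}{\mathrm e-1}+2\rho qn$.
> 2. Choose each $i\in\{1,\dots,q\}$ with probability $2\rho n/K$, and choose $i=0$ otherwise.
> 3. Run $\pi_i$ with budget $B$.

All these policies are feasible. Let $g_0(x)$ be the expected profit of $\pi_0$ with budget $x$. For $i\ge1$, let $g_i(x)$ be the expected profit of $\pi_i$ from feature $i$. Put $G_i=g_i(B)$.

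**Theorem 1.** *Every $\rho$-correlated instance satisfies*
$$\mathrm{OPT}\le\frac{\mathrm e}{\mathrm e-1}\,G_0+2\rho n\sum_{i=1}^qG_i.$$
*Consequently, in the oracle model, Adaptive-Greedy earns at least $(1-1/\mathrm e)(1-2\rho qn)\,\mathrm{OPT}$, and Mixed-Greedy earns at least $\mathrm{OPT}/(\frac{\mathrm e}{\mathrm e-1}+2\rho qn)$.*

### B. Theoretical Analysis

Run $\pi_i$ without a budget. Let $\varphi_i(x)$ record the observations it uses after the longest prefix of its seeds that costs at most $x$. Let $r_i(x)$ be its largest ratio of marginal profit to cost at that point. Write $f_0=f$, and write $f_i$ for the profit from feature $i\ge1$.

**Lemma 1.** *For $0\le i\le q$, we have $g_i(x)=\int_0^x\mathbb E[r_i(y)]\,dy$ and $g_i(x)\ge\mathbb E[f_i(\varphi_i(x))]$.*

*Proof.* Lay the seeds along $[0,\infty)$ as consecutive intervals whose lengths are their costs. With budget $x$, a seed is taken with probability equal to the fraction of its interval that lies below $x$. This fraction is determined before the seed's cascade is seen. The seed's conditional expected profit is the length of its interval times the value of $r_i$ there. Summing gives the identity. The inequality holds because every seed whose interval ends by $x$ is taken. ∎

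We next isolate a part of each layer about which the other layers say nothing. Fix a feature $i$. Given the realization, label each edge that is live for $i$ *safe*, independently, with probability
$$\frac{(1-\rho)p_e^i}{\Pr[X_e^i=1\mid X_e^{-i}]}.$$
Label the other live edges *unsafe*. The labels are used only in the analysis.

**Lemma 2.** *(a) Given layer $i$, each live edge is unsafe with probability $\rho$.*

*(b) Let a procedure read variables $X_e^j$ and labels one at a time, choosing each from earlier answers and private randomness. Call $e$ fresh if neither $X_e^i$ nor its label has been read. Given the transcript, the fresh edges are safe independently, with probabilities $(1-\rho)p_e^i$.*

*Proof.* By construction, $\Pr[e\text{ is safe}\mid X_e^{-i}]=(1-\rho)p_e^i$. Averaging and dividing by $p_e^i$ gives (a), since edges are independent. For fixed private randomness, a transcript is an intersection of events that each concern one edge. For a fresh edge, that event concerns only $X_e^{-i}$. This gives (b). ∎

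The *reverse tree* of a node $t$ in layer $i$ is grown from $\{t\}$ as follows. While some untested edge enters the tree from outside, test the first such edge in a fixed order. If it is live, attach its tail by this edge. The final tree depends only on layer $i$ and contains exactly the nodes that reach $t$.

Fix a feasible policy $\pi^*$ with seed set $S^*$. If $t$ is $i$-accepted under $\pi^*$, its *first seed* is the earliest seed that reaches it in layer $i$. Call $t$ *lucky* if the tree path from its first seed to $t$ contains an unsafe edge. Let $U_i$ be the sum of $\beta_i(t)$ over all lucky nodes $t$.

**Lemma 3.** $\mathbb E[U_i]\le2\rho nG_i$.

*Proof.* Fix $x\in[0,B]$ and run $\pi_i$ separately on the same realization. Let $\psi=\varphi_i(x)$, and let $A$ be its set of $i$-accepted nodes. Both depend only on layer $i$.

A reverse tree has fewer than $n$ edges. Given layer $i$, it contains an unsafe edge with probability at most $\rho n$, by Lemma 2(a). So the nodes of $A$ contribute at most $\rho n\,\mathbb E[f_i(\psi)]\le\rho nG_i$ to $\mathbb E[U_i]$.

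For the remaining nodes, condition on $\psi$. Edges with tails outside $A$ keep their prior law. Let $\kappa(v,a)$ be the probability that $v$ reaches $a$ in layer $i$ within $V\setminus A$, taken to be zero if $v$ or $a$ lies in $A$. Put
$$\sigma(v)=\sum_t\beta_i(t)\kappa(v,t),\qquad \mu(a)=\max_v\frac{\kappa(v,a)}{c(v)}.$$
Then $r_i(x)=\max_v\sigma(v)/c(v)$. Harris's inequality gives $\kappa(v,a)\kappa(a,t)\le\kappa(v,t)$, and hence
$$\mu(a)\sigma(a)\le r_i(x).\tag{2}$$

Fix $t\notin A$. No node of $A$ reaches $t$. For $a\ne t$, let $F_{a,t}$ be the event that $a$ is attached to the tree of $t$ by an unsafe edge. Its probability is $\rho\,\kappa(a,t)$.

Consider the procedure that reads $\psi$, grows the tree of $t$ until $a$ is attached, reads the label of the attaching edge, and then runs $\pi^*$ from the start. The policy receives only its usual feedback.

Suppose that $t$ is lucky with first seed $v$, and that $a$ is the tail of the first unsafe edge on the tree path from $v$. Then $F_{a,t}$ holds, and the part of this path from $v$ to $a$ is safe and avoids $A$. This part may be empty. Its edges are fresh at the moment $\pi^*$ selects $v$, for three reasons:

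- Their tails lie outside $A$, so $\psi$ did not read them.
- They join the tree after $a$, so they were untested when $a$ was attached.
- If $\pi^*$ had read one of them in layer $i$, an earlier seed would have reached its tail, and hence $t$.

Whenever $\pi^*$ selects a seed $v$ in this procedure, Lemma 2(b) bounds the conditional probability of such a fresh safe path by $\kappa(v,a)$. Therefore $t$ is lucky with this choice of $a$ with probability at most
$$\mathbb E\Big[\mathbf 1_{F_{a,t}}\sum_{v\in S^*}\kappa(v,a)\Big]\le\mu(a)\,\mathbb E\big[\mathbf 1_{F_{a,t}}c(S^*)\big]\le\rho B\mu(a)\kappa(a,t).$$
The last step uses that the budget holds for every realization.

Multiply by $\beta_i(t)$ and sum over $t$ and $a$. By (2), the nodes outside $A$ contribute at most $\rho nB\,r_i(x)$. Removing the conditioning gives
$$\mathbb E[U_i]\le\rho n\big(G_i+B\,\mathbb E[r_i(x)]\big).$$
Now average over $x\in[0,B]$ and apply Lemma 1. ∎

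*Proof of Theorem 1.* Let $\pi^*$ be optimal. Fix $x\in[0,B]$ and let $\varphi=\varphi_0(x)$.

Let $\tilde\Delta(v\mid\varphi)$ be the marginal profit that $v$ would have if, in each layer $i$, the edges between nodes not $i$-accepted under $\varphi$ were live independently with probabilities $(1-\rho)p_e^i$. Safe edges are live, so Lemma 2(b) gives
$$\tilde\Delta(v\mid\varphi)\le\Delta(v\mid\varphi)\le c(v)\,r_0(x).$$

Consider the procedure that reads $\varphi$ and then runs $\pi^*$ from the start. Suppose that $t$ is $i$-accepted under $\pi^*$, is not lucky, and is not $i$-accepted under $\varphi$. Its first seed $v$ reaches it by a safe path. This path avoids all nodes that are $i$-accepted under $\varphi$ or under earlier seeds of $\pi^*$, so its edges are fresh when $v$ is selected. By Lemma 2(b), the conditional expected profit that $v$ earns in this way, summed over all features, is at most $\tilde\Delta(v\mid\varphi)$.

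Since $r_0(x)$ depends only on the realization, $\mathbb E[c(S^*)r_0(x)]\le B\,\mathbb E[r_0(x)]$. It follows that
$$\mathrm{OPT}\le\sum_{i=1}^q\mathbb E[U_i]+\mathbb E[f(\varphi)]+B\,\mathbb E[r_0(x)].$$

Put $D=\mathrm{OPT}-2\rho n\sum_{i\ge1}G_i$. Lemmas 1 and 3 give $D\le g_0(x)+Bg_0'(x)$ for almost every $x$. Multiplying by $\mathrm e^{x/B}$ and integrating yields $G_0\ge(1-1/\mathrm e)D$, which is the stated inequality. The ratio of Adaptive-Greedy follows from $G_i\le\mathrm{OPT}$. The ratio of Mixed-Greedy follows because $\pi_i$ earns at least $G_i$. ∎

**Remark 1.** The proof also applies if $\pi_0$ ranks nodes by $\tilde\Delta/c$, because the true ratio of the chosen node is then at least $\max_v\tilde\Delta(v\mid\varphi)/c(v)$. The seller therefore needs only $\rho$, the probabilities $p_e^i$, and an oracle for independent features.

## V. Lower Bounds for Greedy and Non-adaptive Policies

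### A. Tightness of the Factor $\rho qn$

**Theorem 2.** *Let $q$ be even, let $n=2+Jq$ for an integer $J\ge1$, and let $0<\rho\le1$. There is a $\rho$-correlated instance on which each of $\pi_0,\dots,\pi_q$, and every non-adaptive solution, earns at most*
$$\frac{26}{(n-2)\min\{1,\rho q\}}\,\mathrm{OPT}.$$

*Proof.* Put $h=q/2$, $N=Jh$ and $p=1/(2Nh)$. The nodes are a scout $s$, a target $t$, and nodes $x_{j,i}$ and $y_{j,i}$ for $j\le J$ and $i\le h$. The edges are as follows.

- Path $j$ is $y_{j,1}\to\dots\to y_{j,h}\to t$. On each of its edges, features $i$ and $h+i$ are $(p,\rho)$-coupled, independently for each $i\le h$.
- An $i$-wire joins $x_{j,i}$ to $y_{j,1}$.
- An edge from $s$ to each $y_{j,i}$ is live for exactly the features $h+1,\dots,q$.

Only $t$ has a profit, with $\beta_i(t)=1$ for $i\le h$ and $\beta_i(t)=0$ otherwise. The scout and the nodes $x_{j,i}$ cost 1. The other nodes are expensive and cost $h/p^h$. The budget is 2.

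The scout always has marginal profit zero. The greedy policies never select it, and a non-adaptive solution gains nothing from it. Consider any policy that avoids $s$. Before its first expensive seed, each seed earns at most $p^h$ in conditional expectation. All later profit is at most $h$, which is $p^h$ times the cost of that expensive seed. So the policy earns at most $2p^h$.

A better policy first seeds $s$. Say that $x_{j,i}$ is *signalled* if some edge of path $j$ is live for feature $h+i$. If exactly one node is signalled, the policy seeds it.

With probability at least $p^h(1-(1-\rho)^h)$, path $j$ is entirely live for feature $i$ and $x_{j,i}$ is signalled. Independently, no other node is signalled with probability at least $1-Nhp=1/2$. The resulting $N$ events are disjoint, so
$$\mathrm{OPT}\ge\frac N2p^h\big(1-(1-\rho)^h\big)\ge\frac{n-2}{8}\,p^h(1-1/\mathrm e)\min\{1,\rho q\}.$$
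The claim follows because $16/(1-1/\mathrm e)<26$. ∎

Together with Theorem 1 and (1), this determines the loss up to an absolute constant.

**Corollary 1.** *For $q$ and $n$ as in Theorem 2, the better of Mixed-Greedy and the best single seed has worst-case ratio $\Theta(1/\min\{n,\,1+\rho qn\})$ on $\rho$-correlated instances.*

### B. Two Interchangeable Features

The previous example has features that serve only as scouts. We now remove every difference between the features. Call an instance *$\rho$-symmetric* if $q=2$, all weights equal $1/2$, and every edge $e$ is a $(p_e,\rho)$-edge.

At $\rho=0$ the layers are independent. At $\rho=1$ they coincide, so there is effectively one feature. Adaptive-Greedy has ratio $1-1/\mathrm e$ in both cases.

**Theorem 3.** *Fix $0<\rho<1$. There are arbitrarily large $\rho$-symmetric series-parallel instances with $\mathrm{OPT}=1-o(1)$ on which each of $\pi_0,\pi_1,\pi_2$, and every non-adaptive solution, earns at most $(\log n)^{O(1)}/n$. The exponent depends on $\rho$. The bound also holds if each greedy step only attains a fixed positive fraction of the best ratio.*

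The instance is a chain that neither feature is likely to cross unaided. When one feature dies, the other shows the seller where to restart it.

*Proof.* For large $N$, set
$$\alpha=\min\{\rho,1-\rho\},\quad\lambda=\frac2\alpha\ln\ln N,\quad p=\frac\lambda N,\quad L=\lceil2\mathrm e^\lambda\ln N\rceil.$$
There are hubs $u_0,\dots,u_L$. Stage $\ell\in\{1,\dots,L\}$ has $N$ middle nodes. Each has a $(1,\rho)$-edge from $u_{\ell-1}$ and a $(p,\rho)$-edge, called its *exit*, to $u_\ell$.

Only $u_L$ has a profit, equal to 1. The middle nodes and $u_0$ cost 1, and the other hubs cost $N$. The budget is $B=\lceil4\lambda L\rceil+1$. Thus $n=L(N+1)+1$ and $pB=(\log n)^{O(1)}/n$.

*A good policy.* Seed $u_0$. Then, for $\ell=1,\dots,L$, seed every middle node of stage $\ell$ whose exit has been seen live for some feature. Stop if the budget runs out. The number of exits live for some feature has mean at most $2\lambda L$, so the budget suffices with probability $1-o(1)$.

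Call a stage *dead* if no exit is live for either feature. Call it *incomplete* if some feature has no live exit, and *strong* if one exit is live for both features. An exit is blocked for both features with probability $(1-p)(1-(1-\rho)p)$, and live for both with probability at least $\rho p$. Hence
$$\Pr[\text{dead}]\le\mathrm e^{-(2-\rho)\lambda},\qquad\Pr[\text{incomplete}]\le2\mathrm e^{-\lambda},\qquad\Pr[\text{not strong}]\le\mathrm e^{-\rho\lambda}.$$
Consider the event that no stage is dead, stage $L$ is complete, and every incomplete stage is followed by a strong one. Stages are independent, so this event fails with probability at most
$$3L\mathrm e^{-(1+\alpha)\lambda}+2\mathrm e^{-\lambda}=O(1/\ln N).$$

Suppose that this event holds and the budget suffices. We show by induction that $u_\ell$ gets at least one feature, and gets both if stage $\ell$ is complete. This is immediate if $u_{\ell-1}$ has both features. Otherwise $u_{\ell-1}$ has one feature and stage $\ell-1$ is incomplete, so stage $\ell$ is strong. The surviving feature reveals an exit that is live for both features. The policy seeds its tail, and $u_\ell$ gets both. Thus $\mathrm{OPT}=1-o(1)$.

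*Non-adaptive solutions.* For large $N$, a feature fails to cross a stage with probability $(1-p)^N\ge\mathrm e^{-\lambda}/2$. So $P(\{u_0\})\le1/N$. Every node $v$ therefore has $P(\{v\})\le p\,c(v)$, and a non-adaptive solution earns at most $pB$.

*Greedy policies.* Consider the steps before any hub accepts a feature. All exits seen so far are blocked for both features, so the ratio of $u_0$ is at most $1/N$. Since $B<N$, some unselected middle node of stage $L$ has ratio $\lambda/N$. For $\pi_1$ and $\pi_2$, both numbers are halved. As $\lambda\to\infty$, even an approximate greedy step does not select $u_0$.

Any other seed $v$ makes a hub accept a feature with conditional probability at most $2p\,c(v)$. So the probability that a hub ever accepts a feature is at most $2pB$, and this bounds the profit. ∎

## VI. Hardness of Approximation

We now turn from greedy policies to all efficient ones. No oracle is assumed in this section.

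**Theorem 4.** *Fix $\epsilon>0$ and a rational $\rho\in(0,1]$. For $\rho$-correlated instances with $q=2$ and total profit 1, it is NP-hard to distinguish $\mathrm{OPT}\ge1/2$ from*

*(a) $\mathrm{OPT}\le n^{-1+\epsilon}$, under a hard budget;*

*(b) $\mathrm{OPT}\le n^{-1/3+\epsilon}$, under the expected budget of Definition 2.*

The profit of a polynomial-time policy on these instances can be estimated by simulation. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such policy guarantees the ratio $n^{-1+\epsilon}$ in case (a), or $n^{-1/3+\epsilon}$ in case (b), for any fixed $\epsilon>0$.

We reduce from satisfiability. The formula has $m$ variables, and we add the clause $v\vee\neg v$ for each variable $v$. Let $d$ be a large even constant that depends on $\epsilon$. Let $M$ be the number of clauses. By repeating clauses, we may assume that $M$ is sufficiently large in terms of $d$ and $\rho$. Both reductions have polynomial size. The only profit is $\beta_1(t)=1$ at a target $t$.

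### A. An AND Gate

Reachability computes OR. We obtain AND from a gadget in which the seller needs two separate observations to find a useful seed. Let $Q\ge M^2$ be an integer and put $p=M/Q$.

**Definition 3 (Lock).** Let $\{i,i'\}=\{1,2\}$. A *lock of type $i$* has inputs $a,a'$, *keys* $x_1,\dots,x_Q$, nodes $y_1,\dots,y_Q$ and $z_1,\dots,z_Q$, and an output $o$. For all $j$ and $k$ it has

- $i$-wires $a\to x_j$ and $a'\to z_k$;
- $(p,\rho)$-edges $x_j\to y_k$ and $z_k\to o$;
- an $i'$-wire $y_k\to z_k$.

Its only external edges are $i$-wires into its inputs and $i'$-wires out of its output. The lock is *enabled* when both inputs are $i$-accepted. It is *open* when $o$ is $i'$-accepted.

Call a policy *tame* if the only lock nodes it seeds are keys. Under a tame policy, a lock can open only at a step that seeds one of its own keys. Such an opening is a *forgery* if the lock was not enabled.

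A lock is *regular* if two conditions hold. First, in each layer, each node has at most $2M$ live $(p,\rho)$-edges entering it and at most $2M$ leaving it. Second, each of $y_1,\dots,y_Q,o$ has an entering edge that is live for both features. A lock is irregular with probability $O(Q)(\mathrm e^{-M/3}+\mathrm e^{-\rho M})$. With polynomially many locks of polynomial size, all are regular except with probability $\mathrm e^{-\Omega(M)}$.

**Lemma 4.** *(a) A policy can open an enabled regular lock with at most $4M^2$ keys.*

*(b) Suppose that a tame policy seeds at most $k$ keys in expectation. The probability that all locks are regular and a forgery occurs is at most $2M^2k/Q$.*

*Proof.* (a) In an enabled lock, the policy has seen all $(p,\rho)$-edges in layer $i$. It seeds every $x_j$ for which, for some index $l$, both $x_j\to y_l$ and $z_l\to o$ are live for $i$. There are at most $(2M)^2$ such keys. By regularity, one of them has such a pair of edges that is also live for $i'$. That key opens the lock.

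(b) Suppose that a new key $x_j$ is seeded in a lock that is neither open nor enabled.

If $a$ is not $i$-accepted, then $x_j$ had accepted no feature. Its outgoing edges are unread in both layers. Condition on the history and on the edges entering $o$. If at most $2M$ of these are live for $i'$, the lock opens with probability at most $2Mp$.

If $a'$ is not $i$-accepted, then no $z_l$ is. Each edge $z_l\to o$ is either known to be blocked for $i'$ or unread in both layers. Condition on the history and on the edges leaving $x_j$. If at most $2M$ of these are live for $i'$, the lock again opens with probability at most $2Mp$.

In both cases, the conditional probability that the lock is regular and opens at this step is at most $2M^2/Q$. Summing over the steps proves the claim. ∎

A *gate* is a lock of type 1 whose output is wired to both inputs of a lock of type 2. Its inputs are those of the first lock, and its output is that of the second. Call a node *on* if it is 1-accepted. From now on, "wire" means 1-wire.

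If both inputs of a gate are on and its locks are regular, then $8M^2$ keys suffice to turn its output on. Under a tame policy and without forgery, the output is on only if both inputs are on.

A *checker* reads one node for each literal. It has a node for each clause, with wires from the literals of that clause. A chain of at most $M$ gates computes the AND of the clause nodes, and its last output is wired to $t$.

### B. Hard Budget

*Proof of Theorem 4(a).* Take $Q=M^d$, one node of cost 1 for each literal, and one checker. Keys cost $1/(16M^3)$ and the budget is $B=m+1/2$. All other nodes cost more than $B$, so every feasible policy is tame.

If the formula is satisfiable, seed a satisfying assignment and open the gates in order, stopping if the budget would be exceeded. When all locks are regular, the keys cost at most $1/2$. So $\mathrm{OPT}\ge1-\mathrm e^{-\Omega(M)}$.

Suppose that the formula is unsatisfiable. A policy seeds at most $m$ literals. Because of the added clauses, such a set can meet every clause only if it is a satisfying assignment. So reaching $t$ requires a forgery. At most $32M^4$ keys are affordable, and Lemma 4 gives
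$$\mathrm{OPT}\le64M^6/Q+\mathrm e^{-\Omega(M)}.$$
Since $n=O(MQ)$, this is at most $n^{-1+\epsilon}$ for large $d$. ∎

### C. Expected Budget

The previous reduction fails under an expected budget, since a policy can buy all $2m$ literals with probability about $1/2$. We must keep different assignments apart even when the policy overspends by a polynomial factor.

To do so, we store a partial assignment in a cell and move it to a random cell after each variable is set. Two assignments can be combined only if they land in the same cell.

*Proof of Theorem 4(b).* Put
$$W=M^d,\qquad N=W^d,\qquad Q=\sqrt N,\qquad\Lambda=(2M)^d,\qquad B=M^5.$$

*Cells and arcs.* We first define an auxiliary acyclic graph. A *word* is an element $\omega\in\{1,\dots,W\}^d$. There are *rest cells* $(j,\omega)$ for levels $0\le j\le m$. There are *transit cells* $(j,\xi,s,\omega)$ for $1\le j\le m$, $\xi\in\{0,1\}$ and depths $0\le s<d$. For both values of $\xi$, the notation $(j,\xi,d,\omega)$ stands for the rest cell $(j,\omega)$. There are two kinds of arcs.

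- A *choice arc* goes from $(j-1,\omega)$ to $(j,\xi,0,\omega)$. It is tagged with the literal that sets variable $j$ to $\xi$.
- For $1\le s\le d$, *chance arcs* go from $(j,\xi,s-1,\omega)$ to the $W$ cells $(j,\xi,s,\omega')$ in which $\omega'$ agrees with $\omega$ outside position $s$.

*The network.* Each cell $C$ has a node $A_C$, and a node $R_{C,\ell}$ for each literal $\ell$. The cell is *active* if $A_C$ is on, and it *holds* $\ell$ if $R_{C,\ell}$ is on.

Each arc $e=(C,C')$ has a node $O_e$ wired to $A_{C'}$. The arc is *on* if $O_e$ is on. We add the following.

- For each literal $\ell$, a *copy gate* has its inputs wired from $O_e$ and $R_{C,\ell}$, and its output wired to $R_{C',\ell}$.
- If $e$ is a chance arc, an edge $A_C\to O_e$ is live for feature 1 with probability $M/W$ and never for feature 2. The arc is *live* if this edge is live for feature 1.
- If $e$ is a choice arc, a gate has both inputs wired from $A_C$ and its output wired to $O_e$. Also, $O_e$ is wired to $R_{C',\ell}$, where $\ell$ is the tag of $e$.

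Each rest cell $C$ of level $m$ has its own checker, which reads the nodes $R_{C,\ell}$. Fix one rest cell $C_0$ of level 0. The node $A_{C_0}$ and all keys cost 1, and all other nodes cost $N$.

There are $O(dM^2NW)$ gates, so
$$n\le M^{O(d)}Q^3.\tag{3}$$
Except with probability $\delta=\mathrm e^{-\Omega(M)}$, all locks are regular and every transit cell has between 1 and $2M$ live outgoing arcs.

*Satisfiable case.* Seed $A_{C_0}$ and follow a path through the cells. At each rest cell below level $m$, open the choice arc that agrees with a fixed satisfying assignment. At each transit cell, follow any live arc. On every arc, open the copy gates of the literals chosen so far. Finally, open the checker of the last cell. Stop if the budget would be exceeded.

This uses at most $(d+3)M^2$ gates. Outside the exceptional event, it costs at most $1+8(d+3)M^4\le B$. Hence $\mathrm{OPT}\ge1-\delta$.

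*Unsatisfiable case.* Take any feasible policy and stop it before its cost exceeds $Q$. By Markov's inequality, this affects the run with probability at most $B/Q$. The stopped policy is tame, and it seeds only keys and $A_{C_0}$.

A *collision* is a cell with two entering arcs that are on. Without forgery or collision, an active cell other than $C_0$ receives literals along a single arc. By induction along the arcs, a cell of level $j$ then holds literals of the first $j$ variables only, and at most one for each variable. So no checker reaches $t$.

It remains to bound the probability of a collision. Cut the run at the first forgery, before the feature leaves the lock. Also end it after any step that produces a collision or an active transit cell with more than $2M$ live outgoing arcs. By Lemma 4, a forgery or such an overfull cell occurs with probability at most $\delta+2M^2B/Q$.

An *entry* $(j,\xi,\omega)$ is the turning on of the choice arc into $(j,\xi,0,\omega)$. It requires the rest cell $(j-1,\omega)$ to be active. Each seed causes at most one entry, so there are at most $Q$ entries, and at most $B$ in expectation. Chance arcs turn on only during entries. Every entry except possibly the last activates at most $\Lambda$ cells at each depth.

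Call two words *$s$-close* if they agree in their last $d-s$ positions. From $(j,\xi,0,\omega)$, the cells reachable by $s$ chance arcs are those $(j,\xi,s,\omega')$ with $\omega'$ $s$-close to $\omega$. Each is reachable by exactly one path.

Arcs leaving inactive cells are unread, and they are independent of the locks. Condition on the past and on the occurrence of an entry. A given cell at depth $s$ is then hit, along a path whose other cells were inactive, with probability at most $(M/W)^s$.

Since these paths are unique, the first collision occurs when such a path hits a cell that was already active. That cell was activated by an earlier entry $(j,\xi',\omega')$ with $\omega'$ $s$-close to $\omega$. If $s<d$, then $\xi'=\xi$, and hence $\omega'\ne\omega$.

Let $Z_s$ be the final number of unordered pairs of distinct active rest cells that have the same level and $s$-close words. Each such pair accounts for at most two pairs of entries, one for each $\xi$. For $s=d$ we count all pairs of entries, of which there are at most $QB$ in expectation. Summing the conditional probabilities and using $M^s\le\Lambda$ gives
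$$\Pr[\text{collision}]\le\Lambda^2\Big(\frac{QB}{N}+\sum_{s=1}^{d-1}\frac{2\,\mathbb E[Z_s]}{W^s}\Big).\tag{4}$$

We now bound the expected increase of $Z_s$ during one entry.

- *One old cell and one new cell.* The relevant level has at most $Q\Lambda$ old active rest cells. Each is $s$-close to at most $W^s(M/W)^d$ new ones in expectation.
- *Two new cells.* Suppose that their words are $s$-close and first differ at position $\nu\le s$. There are at most $W^{d+s-\nu+1}$ such pairs. Their two paths contain $2d-\nu+1$ distinct arcs, all of which must be live. So each $\nu$ contributes at most $M^{2d}W^{s-d}$ in expectation.

The expected increase is therefore at most
$$(Q\Lambda M^d+dM^{2d})W^{s-d}\le Q\Lambda^2W^{s-d}.$$
Hence $\mathbb E[Z_s]\le BQ\Lambda^2W^{s-d}$. Substituting in (4) and using $N=W^d=Q^2$ gives $\Pr[\text{collision}]\le2d\Lambda^4B/Q$. Altogether,
$$\mathrm{OPT}\le\delta+\frac{(1+2M^2+2d\Lambda^4)B}{Q}\le\frac{M^{O(d)}}{Q}.$$
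Since $Q=M^{d^2/2}$, we have $M^{O(d)}=Q^{O(1/d)}$. By (3), $\mathrm{OPT}\le n^{-1/3+\epsilon}$ for large $d$. ∎

**Remark 2.** In [1] all probabilities are positive. Theorem 3 uses no zero probabilities. In Theorem 4, each zero may be replaced by an independent coin of bias $2^{-n}$. This changes the profit of any policy by at most $2n^22^{-n}$, so the theorem still holds.

## VII. Conclusion

Independence between features plays no role in non-adaptive multi-feature profit maximization, but the adaptive guarantee depends on it. Greedy seeding keeps a constant ratio up to correlation of order $1/(qn)$. Beyond that, the loss of Mixed-Greedy grows at most linearly in $\rho qn$, and this is tight until the loss is of order $n$. At any fixed correlation strictly between 0 and 1, two interchangeable features can cause a nearly linear loss. With unequal probabilities, any fixed positive correlation makes the problem hard to approximate within a polynomial factor.

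Three questions remain open. Under the expected budget, we do not know whether the hardness exponent $1/3$ can be raised. We do not know whether polynomial hardness holds for $\rho$-symmetric instances. We also do not know how large the loss can be when all costs and profits are equal.
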